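# The cost of a missing qubit: sharp depth laws for re-uploading periodic quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** One qubit with data re-uploading is a universal approximant. We determine what further qubits save in the following task: a unitary circuit must prepare a fixed continuous periodic family of pure states, with fixed accuracy, on a cube holding $L$ periods per side. With bounded weights, the optimal number of uploads on one qubit is $\Theta(L^2)$ if the target has a nonzero Chern number, $\Theta(L^{3/2})$ if only a Hopf invariant is nonzero, and $O(L)$ otherwise. With unrestricted weights, the optimal depth is $(\log L)^{1+o(1)}$ in the first two cases and bounded in the third. A second qubit, discarded at the end, always reduces these costs to $O(L)$ and $O(1)$. We prove the corresponding classification for any number of variables, target qubits and ancillas. In particular, there are $q$-qubit targets whose optimal exponent with bounded weights and $a<q$ ancillas is $2^{a+1}/(2^{a+1}-1)$. The constants depend on the target, the accuracy and the number of qubits.

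## I. Introduction

A re-uploading circuit turns a classical input into a quantum state by alternating trainable gates with gates that depend on the input [1]. Its two resources are qubits and uploads. Pérez-Salinas, López-Núñez, García-Sáez, Forn-Díaz and Latorre proposed a single qubit as a universal approximant [2]. They opened their work by asking how many qubits and layers a given accuracy demands. They closed it by leaving open whether entangled qubits are more flexible than a single one.

Much has been learned since. Quantum signal processing (QSP) describes the one-variable circuits with a fixed encoding [3,4]. One qubit remains universal in several variables with a fixed encoding [5], and the cost of giving up tunable weights has been bounded [6]. Approximation rates are known for wider circuits [7]. Exact multivariate QSP on one qubit is algebraically restricted [8,9], whereas with enough ancillas multivariate polynomials can be implemented, up to normalization, with optimal query counts [10]. Tradeoffs between ancillas and depth have been studied for block encodings by rank methods [11]. These results do not determine how the cost of approximating a given target changes when one qubit is added.

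We determine this change for all periodic families of pure states. The whole state is the relevant output when the approximant serves as a subroutine, as Ref. [2] recommends, or prepares the ground state of a parameterized Hamiltonian [12]. We fix a periodic target and ask for it on a growing number of periods. One would expect trainable weights to make this free, because a circuit for one period could simply be rescaled. This works with two qubits and a one-qubit target. With one qubit it fails for explicit analytic targets, and the growth of the cost is governed by a single integer, the degree of a cohomology class.

The underlying obstructions are classical. A Chern number forbids a continuous periodic choice of phase [13], and smooth unitary evolution cannot change it [14]. Topology also yields impossibility theorems for circuits with unitary oracles [15], and it enters recent depth bounds for preparing lattice states [16]. In our problem the domain is a cube and the weights are arbitrary real vectors, so every target can be approximated and only the cost is in question. To our knowledge the resulting laws are new. The main work is to construct circuits that match the lower bounds for every target.

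Section II defines the problem and states two theorems. Section III applies them to explicit targets, and Sec. IV concludes. The proofs are in Appendices A–C. Appendix D lists the known results that they use.

## II. Depth of the approximant with few qubits

### A. Set-up of the problem

The circuit acts on $q\ge1$ target qubits and $a\ge0$ ancillas. We write $D=2^q$, $r=2^a$ and $n=Dr$. The Pauli matrices of the first qubit are $X,Y,Z$.

**Definition 1.** A *circuit* of depth $N$ in the variable $x\in\mathbb R^m$ is
$$U(x)=V_N\,e^{i(\omega_N\cdot x)Z}\,V_{N-1}\cdots V_1\,e^{i(\omega_1\cdot x)Z}\,V_0, \tag{1}$$
with $V_j\in SU(n)$ and $\omega_j\in\mathbb R^m$. Its *total weight* is $W=\sum_j|\omega_j|$.

For $n=2$ this is the tunable-weight model of Ref. [2], up to constant gates at the ends. There are no intermediate measurements or resets.

A *target* is a continuous map $P:\mathbb T^m\to\mathbb{CP}^{D-1}$, where $\mathbb T^m=\mathbb R^m/\mathbb Z^m$. We regard $P(x)$ both as a ray and as the projector onto it. At scale $L\ge2$, the fidelity of the circuit is
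$$F(x)=\big\|(P(Lx)\otimes\mathbb 1)\,U(x)|0\rangle\big\|^2,\qquad x\in[0,1]^m. \tag{2}$$
The ancillas may thus end in any state.

**Definition 2.** Fix $0<\epsilon<1$, and consider the circuits with $F\ge1-\epsilon$ on $[0,1]^m$. The *free depth* $N(L)$ is their least depth. The *query cost* $Q(L)$ is their least depth under the restriction $|\omega_j|\le1$.

All asymptotics are for $L\to\infty$, with $P$, $r$ and $\epsilon$ fixed.

### B. Two theorems on depth

#### The obstruction degree

The rays $P(x)$ form a line bundle $\Lambda$ over the torus. Its Chern class $c\in H^2(\mathbb T^m;\mathbb Z)$ collects the Chern numbers of the coordinate planes. Since $c$ is pulled back from $\mathbb{CP}^{D-1}$, we always have $c^D=0$.

If $c=0$, there is a continuous periodic unit vector $\psi(x)$ spanning $P(x)$. The *Hopf class* is
$$h=\psi^*[S^{2D-1}]\in H^{2D-1}(\mathbb T^m;\mathbb Z),$$
where $[S^{2D-1}]$ generates the top cohomology of the sphere. It collects the degrees of $\psi$ on the coordinate tori. It does not depend on the choice of $\psi$, because the Künneth formula for $S^1\times S^{2D-1}$ gives
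$$(u\psi)^*[S^{2D-1}]=\psi^*[S^{2D-1}] \tag{3}$$
for every continuous phase $u$, on any domain.

**Definition 3.** The *obstruction degree* is
$$k=\begin{cases}2r&\text{if } c^r\neq0,\\ 2D-1&\text{if } r=1,\ c=0,\ h\ne0,\\ \infty&\text{otherwise.}\end{cases} \tag{4}$$

#### Uniform approximation

**Theorem 1 (Depth laws).** *Fix a target $P$, an ancilla dimension $r$ and $0<\epsilon<1$.*

*(i) If $k<\infty$, then*
$$Q(L)=\Theta\big(L^{k/(k-1)}\big),\qquad (1-o(1))\frac{\log L}{\log\log L}\le N(L)\le(\log L)^{1+o(1)}. \tag{5}$$
*A single circuit achieves both depth $(\log L)^{1+o(1)}$ and total weight $O(L^{k/(k-1)})$.*

*(ii) If $k=\infty$, then $N(L)=O(1)$ and $Q(L)=O(L)$. If $P$ is not constant and $\epsilon$ is small enough, then $Q(L)=\Theta(L)$.*

Intuitively, each period of a $k$-dimensional slice carries a topological charge, so the slice holds a charge of order $L^k$. An accurate circuit has to pass this charge through the boundary of the slice. A circuit of total weight $W$ can pass only $O(W^{k-1})$, which gives the exponent.

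For the converse, we stretch one coordinate of a standard charged map by $2^{k-1}$ and compress the other $k-1$ coordinates by $2$. The density of charge is unchanged, so the two maps differ by a topologically trivial gate, which is cheap. After $O(\log L)$ repetitions the stretched period exceeds the cube and no charge is left inside. Appendix B reduces every target to this construction.

#### Approximation on average

The obstruction is also visible in an averaged loss, such as the $\chi^2$ used for training in Ref. [2].

**Theorem 2 (Density of failures).** *Let $k<\infty$ and $0<\eta<1$. There is $c_0>0$, depending only on $P$, $r$ and $\eta$, with the following property. Every circuit with $W+L\le c_0L^{k/(k-1)}$, whatever its depth, satisfies*
$$\operatorname{vol}\{x\in[0,1]^m: F(x)<\eta\}\ \ge\ c_0\,(1+W/L)^{-k}. \tag{6}$$

The proof is in Appendix A.

#### Differences between the two costs

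The free depth is appropriate when $\omega\cdot x$ is computed classically and a large weight costs nothing. The query cost is appropriate when the input is a physical signal and weight means exposure time.

The laws for $Q(L)$ also hold when only the fixed gates $e^{i\pi x_iZ/2}$ are allowed. The lower bounds concern the total weight and apply unchanged. For the upper bounds, $e^{iwx_iZ}$ can be approximated on $[0,1]$ within $\delta$ by $O(|w|+\log^2(2/\delta))$ fixed gates [6, Theorem 11]. Replacing every upload in our circuits adds only a power of $\log L$.

## III. Benchmarks

### A. One qubit against two

For $D=2$ we have $c^2=0$, and Theorem 1 gives the following table.

| Circuit | Target | $Q(L)$ | $N(L)$ |
|---|---|---|---|
| one qubit | $c\ne0$ | $\Theta(L^2)$ | $(\log L)^{1+o(1)}$ |
| one qubit | $c=0,\ h\neq0$ | $\Theta(L^{3/2})$ | $(\log L)^{1+o(1)}$ |
| one qubit | $c=0,\ h=0$ | $O(L)$ | $O(1)$ |
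| two qubits | any | $O(L)$ | $O(1)$ |

An example for the first row is the state with Bloch vector $\vec b=\vec d/|\vec d|$, where
$$\vec d(x)=(\sin2\pi x_1,\ \sin2\pi x_2,\ 1+\cos2\pi x_1+\cos2\pi x_2). \tag{7}$$
This is a band of the Qi–Wu–Zhang model [17]. The south pole has a single, regular preimage, so the Chern number is $\pm1$. Any map $\mathbb T^3\to S^3\subset\mathbb C^2$ of degree one gives an example for the second row.

The states $\sqrt{1-|z|^2}\,|0\rangle+z|1\rangle$ of Ref. [2], with $z$ continuous and periodic, lie in a hemisphere of $S^3$. They belong to the third row. The effect is therefore invisible when only one amplitude is prescribed.

The last row has a simple realization. Prepare the singlet
$$|S\rangle=\big(|\vec b,-\vec b\rangle-|{-\vec b},\vec b\rangle\big)/\sqrt2,$$
which does not depend on $\vec b$. Apply $\exp(i\frac\pi4\vec b\cdot\vec\sigma)$ to the first qubit. This gives $(|S\rangle+i|S'\rangle)/\sqrt2$, where $|S'\rangle$ is the same combination with a plus sign. Then multiply the symmetric subspace by $-i$. The result is $|\vec b,-\vec b\rangle$.

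Lemma 4 below approximates the middle gate by a periodic one-qubit circuit, which serves every $L$ after rescaling. So the second qubit never receives the data, and two entangling gates suffice.

For the target (7), the same lemma reaches infidelity $\epsilon$ with $L\epsilon^{-o(1)}$ queries as $\epsilon\to0$. By Theorem 2, one qubit needs $W+L=\Omega(\min\{L\epsilon^{-1/2},L^2\})$ to reach even an average infidelity $\epsilon$.

### B. One input variable

The gap in free depth already occurs for one variable.

**Corollary 1.** *Let $P:\mathbb T^2\to\mathbb{CP}^1$ have $c\ne0$, and fix $0<\epsilon<1$. With unrestricted weights, the least depth needed to prepare $P(Lt,L^2t)$ with fidelity at least $1-\epsilon$ for all $t\in[0,1]$ is $(\log L)^{1+o(1)}$ on one qubit and $O(1)$ on two.*

Appendix C gives the proof. Thus no function of depth and accuracy alone bounds the cost of imitating, on one qubit, the nearly pure output qubit of a two-qubit circuit.

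### C. Larger registers

**Corollary 2.** *With $q$ ancillas, every $q$-qubit target has $N(L)=O(1)$ and $Q(L)=O(L)$. There is a smooth $q$-qubit target in $2(D-1)$ variables such that, for every $a<q$, the free depth is unbounded and*
$$Q(L)=\Theta\Big(L^{2^{a+1}/(2^{a+1}-1)}\Big).$$

The first statement follows from $c^D=0$. For the second, take the map in Eq. (B4), which has $c^{D-1}\ne0$. Successive ancillas lower its exponent through $2,\ 4/3,\ 8/7,\dots$, and the exponent reaches $1$ exactly when the register has been doubled.

## IV. Conclusions

For the preparation of periodic states, several qubits are provably more flexible than one. The gap is unbounded when weights are free and can be quadratic when they are bounded. For every such target and every number of ancillas, the obstruction degree fixes the query cost up to a constant factor at small fixed error.

The separation concerns the output state, and we do not claim it for a single expectation value. The circuits have fixed width, so it implies no advantage over classical computers. We have not estimated the constants, and the topological steps do not supply a training algorithm. The free depth is determined only up to a factor $(\log L)^{o(1)}$. Whether it is $\Theta(\log L)$ remains open.

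## Appendix A: Proof of the lower bounds

In Appendices A and B we rescale the variable. The target is then $P(x)$ on $[0,L]^m$, and the total weight becomes $w=W/L$. Constants $C$ are independent of $L$ and of the circuit. Labels (F1)–(F5) refer to Appendix D.

### 1. A differential identity

The method of bounding a topological quantity by norms of differential forms goes back to Gromov [18].

Suppose $k<\infty$. For even $k$, let $\kappa$ be the $k$-form with constant coefficients that represents $c^r$, and put $\nu=0$. For odd $k$, where $n=D$, let $\kappa$ similarly represent $h$, and let $\nu$ be the invariant volume form of $S^{2D-1}$ with total mass one. In both cases $\kappa\neq0$.

We view these forms on the compact manifold $\mathcal M=\mathbb T^m\times S^{2n-1}$, and we put $F(x,\Psi)=\|(P(x)\otimes\mathbb 1)\Psi\|^2$.

**Lemma 1.** *For each $0<\eta<1$ there are smooth forms $\tau,\beta$ on $\mathcal M$ such that*
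$$\kappa-\nu=\tau+d\beta,\qquad \tau=0\ \text{ wherever } F\ge\eta. \tag{A1}$$

*Proof.* We may assume that $P$ is smooth. Otherwise, replace it by a smooth homotopic map within $\eta/2$ in operator norm, and replace $\eta$ by $\eta/2$.

We claim that $\kappa-\nu$ is exact on the open set $\{F>0\}$. For even $k$, the vector $(P(x)\otimes\mathbb 1)\Psi$ is a nowhere vanishing section of the pullback of $\Lambda\otimes\mathbb C^r$ to this set. The Euler class $c^r$ therefore pulls back to zero, by (F2).

For odd $k$, let $u$ be the phase of $\langle\psi(x)|\Psi\rangle$. The unit vectors $\Psi$ and $u\psi(x)$ have positive inner product, so they define homotopic maps from $\{F>0\}$ to the sphere. Equation (3) then shows that $\nu$ and $\kappa$ are cohomologous on this set.

Write $\kappa-\nu=d\beta_0$ on $\{F>0\}$. Take a smooth function $\chi$ that equals $0$ on $[0,\eta/4]$ and $1$ on $[\eta/2,1]$. Set $\beta=\chi(F)\beta_0$, extended by zero, and $\tau=\kappa-\nu-d\beta$. ∎

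The next lemma is an analogue for spheres of the Polyakov–Wiegmann identity [19].

**Lemma 2.** *Let $\Psi(x)=U(x)|0\rangle$, where $U$ has total weight $w$. Then $|d\Psi|\le w$, and $\Psi^*\nu=dB$ for a form $B$ with $|B|\le Cw^{k-1}$. If every gate is periodic under some lattice, so is $B$.*

*Proof.* The first bound follows from the product rule. It also holds for the state $\Psi_j$ just before the $j$-th upload. For even $k$, take $B=0$.

For odd $k$, let $\xi$ be the vector field $\Psi\mapsto iZ\Psi$ on $S^k$. Its flow preserves $\nu$, so $\iota_\xi\nu$ is closed. Since $k\ge3$, we have $H^{k-1}(S^k)=0$, and thus $\iota_\xi\nu=d\gamma$ for a fixed $(k-2)$-form $\gamma$. For any real function $\theta$,
$$(e^{i\theta Z}\Psi_j)^*\nu=\Psi_j^*\nu+d\theta\wedge\Psi_j^*(\iota_\xi\nu)=\Psi_j^*\nu-d\big(d\theta\wedge\Psi_j^*\gamma\big).$$
Constant gates preserve $\nu$. Summing over the uploads gives $\Psi^*\nu=dB$ with
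$$B=-\sum_j(\omega_j\cdot dx)\wedge\Psi_j^*\gamma .$$
Its norm is at most $C\sum_j|\omega_j|\,w^{k-2}=Cw^{k-1}$, and it inherits any periodicity of the gates. ∎

Choose a set $I$ of $k$ coordinates on which $\kappa$ has a nonzero coefficient $\kappa_I$. Let $\Gamma(x)=(x,\Psi(x))$. For any $k$-dimensional box $S$ in the directions $I$, Stokes' theorem gives
$$\kappa_I\operatorname{vol}(S)=\int_S\Gamma^*\tau+\int_{\partial S}(\Gamma^*\beta+B). \tag{A2}$$

### 2. Demonstration for the query cost and Theorem 2

Apply Eq. (A2) to a slice $S$ of $[0,L]^m$. The boundary term is at most $CL^{k-1}(1+w)^{k-1}$. The form $\Gamma^*\tau$ has norm at most $C(1+w)^k$ and vanishes where $F\ge\eta$.

Let $\rho$ be the fraction of the cube on which $F<\eta$. Dividing by $L^k$ and averaging over parallel slices gives
$$1\le C(1+w)^k\rho+C(1+w)^{k-1}/L. \tag{A3}$$
If $1+w\le c_0L^{1/(k-1)}$ with $c_0$ small, the last term is at most $1/2$. This proves Theorem 2.

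For $\eta=1-\epsilon$, an admissible circuit has $\rho=0$. Hence $W=Lw=\Omega(L^{k/(k-1)})$. When $|\omega_j|\le1$ in the original variable, the depth is at least $W$. This is the lower bound on $Q(L)$ in Theorem 1(i).

For part (ii), choose two points of the unit cell at which $P$ differs. If $\epsilon$ is small, the output vectors at these points are a fixed distance apart. The bound $|d\Psi|\le w$ forces $w=\Omega(1)$, so $W=\Omega(L)$.

### 3. Demonstration for the free depth

Put $\eta=(1-\epsilon)/2$. Consider an admissible circuit of depth $N\ge1$, and let $M=\lceil4\pi mN/\eta\rceil$. Suppose that $M^N\le L$.

By Dirichlet's theorem (F5), for each coordinate $i$ there is an integer $1\le p_i\le M^N$ such that all $N$ numbers $p_i\omega_{ji}$ are within $2\pi/M$ of $2\pi\mathbb Z$. Round each $\omega_{ji}$ to the nearest multiple of $2\pi/p_i$.

On the box $\prod_i[0,p_i]\subset[0,L]^m$, rounding changes the output vector by at most $2\pi mN/M\le\eta/2$. The rounded circuit therefore has fidelity at least $\eta$ on the box. Each of its gates has period $p_i$ in $x_i$.

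Apply Eq. (A2) to the rounded circuit and to a face of this box in the directions $I$. The integral of $\Gamma^*\tau$ vanishes, and opposite boundary faces cancel by periodicity. We obtain $\kappa_I=0$, a contradiction.

Thus $N\log(CN)>\log L$, which gives the lower bound on $N(L)$ in Eq. (5). ∎

## Appendix B: Proof of the upper bounds

For $k<\infty$ we construct a circuit of depth $(\log L)^{1+o(1)}$ and weight $w=O(L^{1/(k-1)})$. For $k=\infty$ both quantities will be bounded. The bounds on $Q(L)$ then follow by splitting the uploads: in the original variable, a circuit can be rewritten with at most $W+N$ uploads of weight at most one.

Gate errors are measured in operator norm, and they add under products. The inverse of a circuit has the same depth and weight. A fixed linear substitution of variables preserves the depth and multiplies the weight by at most a constant.

### 1. Three building blocks

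Let $G\subset SU(n)$ be a closed connected subgroup with Lie algebra $\mathfrak g$, acting smoothly and transitively on a manifold $\mathcal Y$.

**Lemma 3.** *Let $\mathcal X$ be a closed manifold, and let $y_0,y_1:\mathcal X\to\mathcal Y$ be homotopic. Then $y_1=e^{A_1}\cdots e^{A_l}y_0$ for continuous maps $A_i:\mathcal X\to\mathfrak g$. The $A_i$ can be taken smooth if $y_0$ and $y_1$ are smooth.*

*Proof.* Let $A$ range over the orthogonal complement in $\mathfrak g$ of the stabilizer algebra of $y$. By the inverse function theorem and compactness, $(y,A)\mapsto(y,e^Ay)$ maps a neighborhood of $\{A=0\}$ diffeomorphically onto a neighborhood of the diagonal of $\mathcal Y\times\mathcal Y$. Cut the homotopy into steps that lie in this neighborhood. If its ends are smooth, the homotopy can be chosen smooth. ∎

The next lemma uses the Hamiltonian simulation idea of Low and Chuang [3].

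**Lemma 4.** *Let $A:\mathbb T^p\to\mathfrak{su}(n)$ be continuous. For every $\delta>0$ there is a $\mathbb Z^p$-periodic circuit within $\delta$ of $e^{A}$ on all of $\mathbb R^p$. If $A$ is smooth, its depth and weight can be taken to be $\delta^{-o(1)}$ as $\delta\to0$.*

*Proof.* By uniform approximation we may assume that $A$ is smooth. For a large fixed $l$, the inverse function theorem gives
$$e^{A/l}=\prod_\Sigma e^{if_\Sigma\Sigma},$$
where $\Sigma$ runs over the nonidentity Pauli strings and the $f_\Sigma$ are smooth real functions on $\mathbb T^p$. Each $\Sigma$ is conjugate to $Z$, so it suffices to approximate $e^{ifZ}$ for a smooth $f$.

Truncate the Fourier series of $f$ at a degree $R=\delta^{-o(1)}$ for which the error is at most $\delta/2$. This leaves $O(R^p)$ commuting factors $e^{ib\cos t\,Z}$. Here $|b|\le2\|f\|_\infty$ and $t=2\pi j\cdot x+\varphi$, with $j\in\mathbb Z^p$ and $|j|=O(R)$.

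A slightly rescaled Taylor polynomial of $e^{ib\cos t}$ is a trigonometric polynomial $g$ of degree $O(\log(1/\delta'))$, with $|g|\le1$ and $|g-e^{ib\cos t}|\le\delta'$. By (F1), $g$ is the top left entry of a one-qubit circuit $U_g(t)$. This circuit has an even number of uploads $e^{itZ/2}$, so it is $2\pi$-periodic. Since both matrices belong to $SU(2)$,
$$\|U_g-e^{ib\cos t\,Z}\|^2=2-2\operatorname{Re}\big(ge^{-ib\cos t}\big)\le2\delta'.$$
Take $\delta'=(\delta/CR^p)^2$. The total depth and weight are $O(R^{p+1}\log(R/\delta))=\delta^{-o(1)}$. ∎

The third lemma produces the exponent. Reusing one homotopy at many scales is familiar in quantitative topology; see, for example, Ref. [20]. Here the rescaling is anisotropic.

**Lemma 5 (Telescoping).** *Let $k\ge2$ be an integer and $y_*\in\mathcal Y$. Let $y:\mathbb T^p\times\mathbb T^{p'}\to\mathcal Y$ be smooth, and suppose that*

*(a) $y(u,v)=y_*$ whenever $\|u\|_\infty\le1/4$;*

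*(b) the maps $y(2^{k-1}u,v)$ and $y(u,2v)$ are homotopic on the torus.*

*Fix $\delta>0$. For every $L\ge2$ there is a map $O_L:\mathbb R^{p+p'}\to G$ with*
$$O_L(u,v)\,y_*=y(u,v)\qquad\text{for }\|u\|_\infty\le L.$$
*It is approximated everywhere within $\delta$ by a circuit of depth $(\log L)^{1+o(1)}$ and weight $O(L^{1/(k-1)})$.*

*Proof.* Put $\lambda=2^{k-1}$. By Lemma 3 there is a fixed product $T$ of exponentials of smooth periodic $\mathfrak g$-valued maps such that
$$y(\lambda u,v)=T(u,v)\,y(u,2v). \tag{B1}$$
The maps $y_j(u,v)=y(\lambda^{-j}u,2^jv)$ therefore satisfy
$$y_j(u,v)=T(\lambda^{-j-1}u,2^jv)\,y_{j+1}(u,v).$$
Let $J=\lceil\log_\lambda(4L)\rceil$. By (a), $y_J=y_*$ for $\|u\|_\infty\le L$. We can thus take
$$O_L(u,v)=T(\lambda^{-1}u,v)\,T(\lambda^{-2}u,2v)\cdots T(\lambda^{-J}u,2^{J-1}v). \tag{B2}$$

For the factor with index $j=0,\dots,J-1$, approximate $T$ within $\delta/[2(J-j)^2]$ using Lemma 4. These errors sum to less than $\delta$. For every $\alpha>0$, this factor has depth at most $C_\alpha(J-j)^\alpha$. After the substitution of variables, its weight is at most $C_\alpha2^j(J-j)^\alpha$.

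The total depth is therefore $J^{1+o(1)}$, and the total weight is $O(2^J)=O(L^{1/(k-1)})$. ∎

For each integer $k\ge2$, fix a smooth map
$$s_k:\mathbb T^k\to S^k \tag{B3}$$
of degree one that equals a base point $z_*$ outside a ball contained in $(1/4,3/4)^k$. Let $u$ be its first coordinate and $v$ the others. Then (a) holds. The two maps in (b) both have degree $2^{k-1}$, so (b) holds by Hopf's theorem (F4). These properties persist when $s_k$ is followed by any smooth map to $\mathcal Y$.

Below, $x_I$ denotes the coordinates of $x$ in a set $I$. The classes $dx_I$ form a basis of $H^*(\mathbb T^m;\mathbb Z)$. The covering $\mu_M(x)=Mx$ is cellular for the product cell structure. It acts on degree-$j$ cohomology, with any constant coefficients, as multiplication by $M^j$.

### 2. Demonstration without ancillas

Let $r=1$. We factor the target into a Chern part, a Hopf part and a trivial part.

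*Step 1: the Chern part.* The normal form of an integer alternating matrix, together with $c^D=0$, gives
$$c=\sum_{i=1}^{D-1}d\ell_i\wedge d\ell_i'$$
for integer linear forms $\ell_i,\ell_i'$. If $c=0$, we take all these forms to be zero.

Identify $\mathbb C^D$ with the polynomials of degree less than $D$. Multiplying $D-1$ polynomials of degree at most one defines a map $\Pi:(\mathbb{CP}^1)^{D-1}\to\mathbb{CP}^{D-1}$. It pulls the tautological line bundle back to the tensor product of the tautological bundles of the factors. Identify $S^2$ with $\mathbb{CP}^1$ so that $s_2$ has Chern number one, and set
$$y(u,v)=\Pi\big(s_2(u_1,v_1),\dots,s_2(u_{D-1},v_{D-1})\big). \tag{B4}$$
This map has Chern class $\sum_i du_i\wedge dv_i$. It satisfies (a) and (b) with $k=2$, factor by factor.

The target $P_0(x)=y(\ell(x),\ell'(x))$ has Chern class $c$, so its line bundle is isomorphic to $\Lambda$. Hence $P$ and $P_0$ are the images of two unit sections $\sigma,\sigma_0$ of $\operatorname{Hom}(\Lambda,\mathbb C^D)$. A homotopy of such sections gives a homotopy of their images in $\mathbb{CP}^{D-1}$.

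Let $\Delta\in H^{2D-1}(\mathbb T^m;\mathbb Z)$ be the primary difference of $\sigma$ and $\sigma_0$, as in (F3). If $c=0$, then $P_0$ is constant and $\Delta=\pm h$.

*Step 2: the Hopf part.* Put $t=(D-1)!$. By (F4) there is a smooth map $g_0:S^{2D-1}\to SU(D)$, with $g_0(z_*)=\mathbb 1$, such that $z\mapsto g_0(z)v$ has degree $t$ for every unit vector $v$. For $|I|=2D-1$, define
$$g_I(x)=g_0\big(s_{2D-1}(x_I)\big).$$

Let $\Lambda'$ be any line bundle on the torus and $\sigma'$ a unit section of $\operatorname{Hom}(\Lambda',\mathbb C^D)$. We claim that the primary difference of $g_I\sigma'$ and $\sigma'$ is $t\,dx_I$, up to a sign fixed by convention. It suffices to check this on the coordinate tori of dimension $2D-1$ through the origin.

On a torus with directions $I'\ne I$, some coordinate in $I$ is zero, so $g_I=\mathbb 1$. On the torus with directions $I$, we have $g_I=\mathbb 1$ outside a ball. Trivialize $\Lambda'$ over this ball, and deform $\sigma'$ so that it equals a constant $v$ there. The difference is then the degree of $g_0(s_{2D-1})v$, which is $t$. This proves the claim.

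The sections $\mu_t^*\sigma$ and $\mu_t^*\sigma_0$ have difference $t^{2D-1}\Delta$, a multiple of $t$. By additivity there are integers $e_I$ such that, with $g=\prod_Ig_I^{e_I}$, the sections $\mu_t^*\sigma$ and $g\,\mu_t^*\sigma_0$ have zero difference. If $\Delta=0$, we take $g=\mathbb 1$.

*Step 3: removing torsion.* These two sections are homotopic over the $(2D-1)$-skeleton. Suppose that they are homotopic over the $(j-1)$-skeleton for some $j\ge2D$. The next obstruction lies in $H^j(\mathbb T^m;\pi_j(S^{2D-1}))$, and the coefficient group is finite by (F4).

If $M$ is the order of that group, pulling back by $\mu_M$ multiplies the obstruction by $M^j$ and so annihilates it. The pulled-back sections are then homotopic over the $j$-skeleton. We repeat this up to $j=m$.

We obtain an integer $M$ for which $P(tMx)$ and $g(Mx)P_0(tMx)$ are homotopic. Lemma 3 now gives the exact identity of rays
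$$P(x)=R\big(x/(tM)\big)\;g(x/t)\;P_0(x),\qquad x\in\mathbb R^m, \tag{B5}$$
where $R$ is a finite product of exponentials of continuous periodic maps. Nothing in Eq. (B5) depends on $L$.

*Step 4: the cost.* We implement the finitely many factors with a sufficiently small fixed error.

- The factor $R$ has bounded depth and weight, by Lemma 4.
- Each $g_I^{\pm1}$ has weight $O(L^{1/(2D-2)})$, by Lemma 5 with $G=\mathcal Y=SU(D)$ and $y_*=\mathbb 1$.
- The state $P_0$ is prepared from a constant state with weight $O(L)$, by Lemma 5 with $G=SU(D)$, $\mathcal Y=\mathbb{CP}^{D-1}$ and $L$ replaced by $CL$.

The last two constructions have depth $(\log L)^{1+o(1)}$. The third is unnecessary if $c=0$, and the second is also unnecessary if $c=h=0$. These are the required bounds for $k=2$, $k=2D-1$ and $k=\infty$. ∎

### 3. Demonstration with ancillas

Let $r\ge2$. We use the telescoping circuits as subroutines of a fixed outer circuit, which requires two more lemmas. The first adapts the commutator argument of ensemble control [21].

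Let $K\subset SU(n)$ be a closed subgroup whose only scalar matrix is $\mathbb 1$, and let $\mathcal X=\mathbb T^m\times K^p$. A *word* is a function of $(x,O_1,\dots,O_p)\in\mathcal X$ given by a finite product of $\mathbb Z^m$-periodic circuits $U(x)$ and factors $O_j^{\pm1}$.

**Lemma 6.** *For every continuous $A:\mathcal X\to\mathfrak{su}(n)$, the map $e^A$ is a uniform limit of words.*

*Proof.* Let $\mathcal G$ be the uniform closure of the group of words. Let $\mathfrak l$ consist of the continuous $A:\mathcal X\to\mathfrak{su}(n)$ with $e^{tA}\in\mathcal G$ for all real $t$. The Lie product and commutator formulas converge uniformly on $\mathcal X$, so $\mathfrak l$ is a closed real Lie algebra. It is invariant under conjugation by $\mathcal G$.

Let $\mathcal A$ be the closed space of real functions $f$ with $ifZ\in\mathfrak l$. If $i\sum_\Sigma f_\Sigma\Sigma\in\mathfrak l$, a signed average of its conjugates by Pauli strings isolates any chosen term $if_\Sigma\Sigma$. All nonidentity strings are conjugate to $Z$. So $\mathfrak l$ consists exactly of the maps whose Pauli coefficients lie in $\mathcal A$.

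The identity $[ifX,if'Y]=-2iff'Z$ shows that $\mathcal A$ is an algebra. By Lemma 4, it contains all continuous real functions of $x$. It also contains the Pauli coefficients of every $O_j\Sigma O_j^{-1}$. These determine $O_j$ up to a scalar, and hence determine it within $K$. By the Stone–Weierstrass theorem, $\mathcal A=C(\mathcal X,\mathbb R)$. ∎

The second lemma is a standard kind of localization argument [25].

**Lemma 7.** *Let $\Lambda'$ be a line bundle over a closed manifold $\mathcal E$. Let $r\ge2$, and suppose that $c_1(\Lambda')^r$ has finite order. Then $\Lambda'^{\otimes M^2}\otimes\mathbb C^r$ has a unit section for some integer $M\ge1$.*

*Proof.* After normalization, the map $(z_1,\dots,z_r)\mapsto(z_1^{\otimes d},\dots,z_r^{\otimes d})$ sends the sphere bundle of $\Lambda'\otimes\mathbb C^r$ to that of $\Lambda'^{\otimes d}\otimes\mathbb C^r$. It has degree $d^r$ on each fibre $S^{2r-1}$.

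The first obstruction to a section of the latter bundle is its Euler class $d^rc_1(\Lambda')^r$. This vanishes for a suitable $d$, which gives a section over the $2r$-skeleton.

Given a section over the $j$-skeleton, with $j\ge2r$, the next obstruction lies in $H^{j+1}(\mathcal E;\pi_j(S^{2r-1}))$. By (F4), a further power map of sufficiently divisible degree induces zero on this finite coefficient group. The image section then has zero obstruction class, so there is a section over the $(j+1)$-skeleton.

After finitely many steps we have a global section for some power $M$. One more power map gives a section for $M^2$. ∎

*Step 1: a space on which the obstruction disappears.* If $c^r=0$, put $\mathcal E=\mathcal X=\mathbb T^m$, with no subroutines.

If $c^r\ne0$, then $k=2r$ and $D\ge r+1$, so $n\ge r(r+1)\ge k+2$. Embed $K=SO(k+1)$ in $SU(n)$ as an upper left block. Its only scalar matrix is $\mathbb 1$. Take one variable $O_I\in K$ for each set $I$ of $k$ coordinates, and define
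$$\mathcal E=\big\{(x,(O_I))\in\mathcal X:\ O_Iz_*=s_k(x_I)\text{ for all }I\big\}. \tag{B6}$$
This is a closed manifold, fibred over the torus by a projection $\pi$.

Since $k$ is even, the tangent bundle of $S^k$ has Euler class $2[S^k]$. Its pullback to the frame bundle $SO(k+1)$ is trivial. On $\mathcal E$, the map $s_k(x_I)$ factors through $SO(k+1)$, so $2\pi^*dx_I=0$ for every $I$. It follows that $2\pi^*c^r=0$.

In both cases Lemma 7 applies to the pullback of $\Lambda$ to $\mathcal E$. The bundles $\Lambda^{\otimes M^2}$ and $\mu_M^*\Lambda$ have the same Chern class and are therefore isomorphic. We obtain a continuous map
$$\Phi:\mathcal E\to S^{2n-1},\qquad \Phi(x,O)\in\operatorname{ran}P(Mx)\otimes\mathbb C^r. \tag{B7}$$

*Step 2: the outer circuit.* Every value of $\Phi$ is a product vector. Since $D,r\ge2$, entangled vectors exist, so $\Phi$ misses a point of the sphere and is homotopic to a constant.

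By Lemma 3, $\Phi=e^{A_1}\cdots e^{A_l}|0\rangle$ with continuous $A_i:\mathcal E\to\mathfrak{su}(n)$. Extend the $A_i$ to $\mathcal X$ by Tietze's theorem. Lemma 6 gives a word $\mathcal W$ such that
$$\|\mathcal W|0\rangle-\Phi\|\le\sqrt\epsilon/2\quad\text{on }\mathcal E.$$
This word does not depend on $L$.

*Step 3: the subroutines.* If $c^r=0$, the word is already a circuit, and $\mathcal W(x/M)$ serves every $L$.

Otherwise apply Lemma 5 to $s_k$, with $G=K$ and $\mathcal Y=S^k$. For $x\in[0,L]^m$, the point $(x,(O_L(x_I))_I)$ belongs to $\mathcal E$. Replace each occurrence of $O_I^{\pm1}$ in $\mathcal W$ by the circuit for $O_L(x_I)^{\pm1}$. The number of occurrences is fixed, so a fixed accuracy in Lemma 5 keeps the added error below $\sqrt\epsilon/2$.

The resulting output is within $\sqrt\epsilon$ of a unit vector in $\operatorname{ran}P(Mx)\otimes\mathbb C^r$. After the substitution $x\to x/M$, it has fidelity at least $1-\epsilon$ with $P(x)$ on $[0,L]^m$. Its depth is $(\log L)^{1+o(1)}$ and its weight is $O(L^{1/(k-1)})$. This completes the proof of Theorem 1. ∎

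## Appendix C: Functions of one variable

We prove Corollary 1. For the upper bounds, apply Theorem 1 at scale $L^2$ and restrict to the line $x=(t/L,t)$.

For the lower bound, use the variable $t'=L^2t\in[0,L^2]$, so that the target is $P(t'/L,t')$. Put $\eta=(1-\epsilon)/3$. Consider a one-qubit circuit with weights $\omega_1,\dots,\omega_N$ and fidelity at least $3\eta$. Choose $0<\delta_0\le1$ such that $P$ changes by at most $\eta$ over distances up to $\delta_0$.

Let $M=\lceil4\pi N/\eta\rceil$. If $M^N>\delta_0L$, then $N\ge(1-o(1))\log L/\log\log L$ and we are done. Otherwise, (F5) gives an integer $1\le p\le\delta_0L$ such that
$$p\omega_j\equiv\xi_j\pmod{2\pi},\qquad|\xi_j|\le2\pi/M\quad\text{for all }j.$$

Keep the constant gates, and define a circuit in two variables $(u,v)\in[0,L]^2$ whose $j$-th upload has the phase
$$\xi_jz+\omega_jv,\qquad z=(Lu-v)/p.$$
When $z$ is an integer, this phase equals $\omega_jLu$ modulo $2\pi$, and also $P(u,Lu)=P(u,v)$. At such points the new circuit has fidelity at least $3\eta$ with $P(u,v)$.

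From any point of the square we can reach such a point by moving $u$ by at most $p/L\le\delta_0$ within $[0,L]$. This changes $z$ by at most one. It thus changes the output vector by at most $2\pi N/M\le\eta/2$, and the target by at most $\eta$.

The new circuit therefore has depth $N$ and fidelity at least $\eta$ on the whole square. Theorem 1(i) gives $N\ge(1-o(1))\log L/\log\log L$ in this case as well. ∎

## Appendix D: Known results used in the proofs

**(F1) Trigonometric QSP** [4]; see also [10, Corollary 2]. If $g(t)$ is a complex trigonometric polynomial of degree at most $d$ with $|g|\le1$, there are $V_0,\dots,V_{2d}\in SU(2)$ such that
$$g(t)=\langle0|V_{2d}\,e^{itZ/2}\cdots V_1e^{itZ/2}V_0|0\rangle.$$

**(F2) Characteristic classes** [22]. Complex line bundles over a finite complex are classified by $c_1$, which is additive under tensor products. The Euler class of $\Lambda\otimes\mathbb C^r$ is $c_1(\Lambda)^r$. An oriented bundle with a nowhere vanishing section has zero Euler class.

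**(F3) Obstruction theory** [23]. Consider the sphere bundle of a complex vector bundle over a finite complex $\mathcal B$, with fibre $S^l$ and $l\ge3$.

- A section exists over the $(l+1)$-skeleton if the Euler class vanishes.
- A section over the $j$-skeleton defines a class in $H^{j+1}(\mathcal B;\pi_j(S^l))$. If this class vanishes, there is a section over the $(j+1)$-skeleton.
- Two global sections have a primary difference in $H^l(\mathcal B;\mathbb Z)$. It is additive and homotopy invariant, and it vanishes exactly when they are homotopic over the $l$-skeleton.
- A homotopy between two global sections over the $(j-1)$-skeleton defines a class in $H^j(\mathcal B;\pi_j(S^l))$. If this class vanishes, they are homotopic over the $j$-skeleton.

These classes are natural under cellular pullbacks and fibrewise maps. The coefficients are untwisted because the unitary group is connected.

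**(F4) Homotopy of spheres.**

- Maps from a closed connected oriented $k$-manifold to $S^k$ are classified up to homotopy by their degree (Hopf; see [23]).
- For odd $l\ge3$ and $j>l$, the group $\pi_j(S^l)$ is finite [24].
- Every self-map of $S^l$ of sufficiently divisible degree induces zero on this finite group. Indeed, the mapping telescope of self-maps of degrees $1,2,3,\dots$ is the rationalization of $S^l$ [25], so the direct limit of these groups is zero.
- The image of $\pi_{2D-1}(SU(D))\to\pi_{2D-1}(S^{2D-1})=\mathbb Z$ is $(D-1)!\,\mathbb Z$ [26].

**(F5) Dirichlet's approximation theorem.** For real numbers $\theta_1,\dots,\theta_N$ and an integer $M\ge1$, there is an integer $1\le p\le M^N$ such that every $p\theta_j$ is within $1/M$ of an integer.
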